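# Switching Differentiators of Every Order: Finite-Time Exactness with Linear Dynamics and Relays Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park's switching differentiator, a linear system with one relay, was claimed to converge for every signal with bounded second derivative. We show that this fails for all gains. It also fails for every finite-dimensional time-invariant linear system with one relay on the estimation error, provided the system stays silent under zero input. One more relay gives global finite-time convergence under explicit gain conditions. For every n, we then construct a time-invariant system of integrators, constant gains and relays that recovers n derivatives exactly in finite time, assuming only a known bound on the (n+1)th derivative. For a prescribed bounded set of initial errors and zero auxiliary initial state, peaking can be made arbitrarily small, and the settling time can be brought arbitrarily close to the least one allowed by the slew rate of the highest estimate. The accuracy has the optimal order under bounded noise and comparator sampling, even with sparse outliers of any size. The general design uses $2^{n+1}-1$ integrators, and its gains are not explicit.

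## I. Introduction

Real-time derivatives are needed in PID control, disturbance rejection and state observation. Available methods include the high-gain observer (HGO) [1], the high-order sliding mode (HOSM) differentiator [2], [3], its fixed-time [4] and filtering [5] variants, and the differentiators with optimal worst-case error of [6], [7], which were recently extended to every order in [8].

The HGO is linear, but it peaks and is not exact. The HOSM differentiator is exact in finite time, at the price of fractional powers of the error. The optimal differentiators operate on the stored past of the signal. Park [9] proposed a switching differentiator (SD) with only linear terms and one sign function, and asserted that it converges without peaking or chattering whenever the second derivative is bounded. Closely related integral-of-sign schemes do converge asymptotically, but their proofs also need a bound on the third derivative [10], [11]. Other relay designs use the signs of derivatives [12], [13] or a memory of extremal values [14]. To our knowledge, no linear system with relays was known to be a globally exact differentiator under the sole bound on the highest derivative, even at first order.

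This paper shows that such systems exist at every order. Section II-A gives a counterexample to [9, Theorem 1] and shows that other linear dynamics cannot repair it. Section II-B obtains finite-time convergence with two relays. Section II-C contains the main theorem, which covers every order and adds bounds on peaking, settling time and the effect of measurement errors. Section III compares the result with earlier differentiators.

## II. Main Result

A *relay* with argument $x$ has an output $s\in\operatorname{Sgn}(x)$, meaning that $|s|\le1$ and $sx=|x|$. A *solution* is a locally absolutely continuous trajectory together with measurable relay outputs, satisfying the equations almost everywhere. Each relay has one output, used wherever that relay appears. This notion includes the Filippov solutions, and solutions of the systems below exist for all $t\ge0$ [15]. We often use the identity $\frac{d}{dt}|x|=s\dot x$, which holds almost everywhere because $\dot x=0$ almost everywhere on $\{x=0\}$.

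Fix $L^*>0$. A signal $a$ is *admissible of order $n$* if $a^{(n)}$ is Lipschitz and $|a^{(n+1)}|\le L^*$ almost everywhere.

### A. Switching Differentiator

The SD of [9] is

$$
\dot\alpha=ke+\sigma,\qquad \dot\sigma=Ls,\qquad s\in\operatorname{Sgn}(e),\qquad e=a-\alpha, \tag{1}
$$

with $k>0$ and $L>L^*$. It is claimed there that $\sigma-\dot a\to0$ whenever $|\ddot a|\le L^*$.

For $\tau>0$, let $s_\tau=1$ and $\psi_\tau=t(\tau-t)/2$ on $[0,\tau)$. Extend both functions antiperiodically, so that they change sign under a shift by $\tau$. Then $\psi_\tau$ is $C^1$, $\ddot\psi_\tau=-s_\tau$ and $s_\tau\in\operatorname{Sgn}(\psi_\tau)$. Take $\tau=2L^*/(kL)$ and

$$
e=L\psi_\tau,\qquad \sigma=L\int_0^t s_\tau,\qquad \alpha=\int_0^t(ke+\sigma),\qquad a=\alpha+e .
$$

This solves (1) from the zero state. The second derivative $\ddot a=k\dot e$ is continuous and bounded by $L^*$. Yet $\dot a-\sigma=\dot e+ke$ equals $\pm L^*/k$ at every multiple of $\tau$. So the claim fails for all gains. The proof in [9] takes $\ddot a=L^*\operatorname{sgn}e$ as the worst case, whereas this oscillation is fed in phase with $\dot e$.

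The obstruction is not specific to (1). Consider

$$
\dot\xi=A\xi+be+gs,\qquad e=a-c\xi,\qquad s\in\operatorname{Sgn}(e),\qquad y=h\xi+h_0e, \tag{2}
$$

with constant coefficients and any finite dimension. Linear terms in $a$ are included, since $a=e+c\xi$.

**Theorem 1.** *Suppose that every solution of (2) with $a\equiv0$ and $\xi(0)=0$ has $y\equiv0$. Then there are a periodic signal $a$, admissible of order one, and a periodic solution along which $y-\dot a$ does not tend to zero.*

*Proof.* Suppose not. Take $e=0$ and $s=\epsilon\sin\omega t$ with $\omega>\|A\|$. Let $\xi$ be the periodic response and put $a=c\xi$, which is admissible for small $\epsilon>0$. Then $y\equiv\dot a$, so

$$
i\omega\,c(i\omega I-A)^{-1}g=h(i\omega I-A)^{-1}g .
$$

Expanding in powers of $1/\omega$ gives $cg=0$ and $cAg=hg=:\gamma$.

If $\gamma<0$, take $a\equiv0$, $\xi(0)=0$ and $s=1$. For small $t>0$ we get $e=-\gamma t^2/2+O(t^3)>0$, so this is a solution. It has $y=\gamma t+O(t^2)\ne0$, against the hypothesis. Hence $\gamma\ge0$.

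Now take $s=s_\tau$ and $e=\kappa\psi_\tau$, where $\kappa=\gamma+L^*/2>0$. For small $\tau$ the matrix $I+\exp(A\tau)$ is invertible, so there is an antiperiodic response $\xi$, and $\xi=O(\tau)$. Put $a=e+c\xi$. Since $cg=0$,

$$
\dot a=\dot e+cA\xi+cb\,e,\qquad \ddot a=(\gamma-\kappa)s+O(\tau).
$$

Thus $a$ is admissible for small $\tau$. Since $(cA-h)g=0$, the antiperiodic function $(cA-h)\xi$ has derivative $O(\tau)$ and is therefore $O(\tau^2)$. Hence $\dot a(0)-y(0)=\kappa\tau/2+O(\tau^2)\neq0$. By periodicity this is a contradiction. ∎

### B. Two-Relay Differentiator

Replace the term $ke$ in (1) by a new state $q$:

$$
\begin{aligned}
\dot\alpha&=\sigma+q, & s&\in\operatorname{Sgn}(a-\alpha),\\
\dot\sigma&=Ls, & r&\in\operatorname{Sgn}(q),\\
\dot q&=ML(s-\lambda r).
\end{aligned} \tag{3}
$$

**Theorem 2.** *Let $L>L^*$ and $\mu=L^*/L$, and suppose that*

$$
\mu<\lambda<1,\qquad M(1-\lambda)\ge\tfrac32,\qquad M(1-\lambda)^2(\lambda^2-\mu^2)>9\mu^2 . \tag{4}
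$$

*For every admissible signal of order one, every solution of (3) satisfies $\alpha=a$, $\sigma=\dot a$ and $q=0$ after a finite time.*

*Proof.* Divide $a,\alpha,\sigma,q$ by $L$. With $x=a-\alpha$, $z=\dot a-\sigma$ and $d=\ddot a$,

$$
\dot x=z-q,\qquad \dot z=d-s,\qquad \dot q=M(s-\lambda r),\qquad |d|\le\mu .
$$

Choose $\kappa\in(\mu,\lambda)$ so that the last inequality in (4) also holds with $\kappa$ in place of $\mu$. Put

$$
\epsilon=\frac{\kappa(2+\lambda)}{M(1-\lambda)},\qquad \nu=\sqrt{\frac{\lambda^2-\kappa^2}{M}} .
$$

Then

$$
\epsilon\le2\kappa,\qquad \epsilon+\frac{\mu}{2M}<\frac{3\kappa}{M(1-\lambda)}<\nu .
$$

Define

$$
w^2=z^2+q^2/M,\qquad R^2=w^2+2|x|,\qquad V=R^3/3-x(\kappa z+\epsilon q).
$$

By the Cauchy–Schwarz inequality, $\kappa|z|+\nu|q|\le\lambda w\le\lambda R$. Hence

$$
|x(\kappa z+\epsilon q)|\le\tfrac12(R^2-w^2)w\le R^3/(3\sqrt3),
$$

so $V$ lies between two positive multiples of $R^3$. Along solutions,

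$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}R^2&=zd-\lambda|q|,\\
\tfrac{d}{dt}(xz)&\ge z^2-qz-(1+\mu)|x|,\\
\tfrac{d}{dt}(xq)&\ge zq-q^2+M(1-\lambda)|x| .
\end{aligned}
$$

Use $R|z|\le z^2+|x|+q^2/(2M)$, $\lambda R|q|\ge\kappa|zq|+\nu q^2$ and $|\kappa-\epsilon|\le\kappa$. This gives

$$
\dot V\le-(\kappa-\mu)(z^2+|x|)-\Big(\nu-\epsilon-\frac{\mu}{2M}\Big)q^2\le-cV^{2/3}
$$

for some $c>0$. So $V$ reaches zero in finite time and stays there. ∎

Gains satisfying (4) exist for every $L>L^*$. One example is $L=8L^*$, $\lambda=1/2$, $M=3$. The system (3) stays at rest under zero input, so by Theorem 1 its second relay cannot be traded for linear dynamics.

### C. Higher-Order Differentiator

A series connection of copies of (3) would need bounds on all the intermediate derivatives. Instead we use

$$
\begin{aligned}
\dot\sigma_i&=\sigma_{i+1}+h_i\zeta\quad(0\le i<n), & s&\in\operatorname{Sgn}(a-\sigma_0),\\
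\dot\sigma_n&=Ls, & r_l&\in\operatorname{Sgn}(g_l\zeta),\\
\dot\zeta&=A\zeta+bs+Br,
\end{aligned} \tag{5}
$$

where $\zeta$ is an auxiliary state, $r$ is a finite vector of relay outputs, and all coefficients are constant. We call the relay $s$ the *comparator* and write $e_i=a^{(i)}-\sigma_i$.

**Theorem 3.** *Let $n\ge1$, $L>L^*$, $R_0>0$ and $\eta>0$. There is a system (5) with $2^{n+1}-1$ states in total such that the following hold for every admissible signal of order $n$ and every solution.*

**(i)** *From any initial state, $e_0,\dots,e_n$ and $\zeta$ vanish identically after a finite time. This time is bounded uniformly when the initial values of the $e_i$ and of $\zeta$ range over a bounded set.*

**(ii)** *If $\zeta(0)=0$ and $|e_i(0)|\le R_0$ for all $i$, then*

$$
|e_i(t)|\le|e_i(0)|+\eta\qquad(t\ge0,\ 0\le i\le n),
$$

*and all errors vanish for $t\ge |e_n(0)|/(L-L^*)+\eta$.*

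**(iii)** *There are $C,\vartheta>0$, depending only on the design and on $L^*$, with the following property. Let $N,\tau\ge0$, and let $\mathcal O$ be a measurable set with $|\mathcal O\cap I|\le\vartheta|I|+\tau$ for every bounded interval $I$. Replace the comparator output by any measurable $s$ with $|s|\le1$ such that, for each $t\notin\mathcal O$,*

$$
s(t)\in\operatorname{Sgn}\big(e_0(t')+\nu\big)\quad\text{for some } t'\in[\max(0,t-\tau),t],\ |\nu|\le N .
$$

*Then, from any initial state and after a finite time,*

$$
|e_i|\le C\rho^{\,n+1-i},\qquad \rho=\max\{N^{1/(n+1)},\tau\}.
$$

Part (iii) covers noise of size $N$, sampling or delay $\tau$ in the comparator, and arbitrary outliers on $\mathcal O$. The design does not use $N$ or $\tau$.

The proof first builds the differentiator one order at a time, allowing gains that are switched by relays. It then removes these switched gains one by one. The scaling and contraction arguments follow Levant's homogeneity method [16], and the recursion on the order is in the spirit of [3]. Below, $c$ and $C$ denote positive constants that may change from line to line.

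#### 1) Networks

A *network* is a system $\dot\xi=f(\xi,\mathbf s,d)$ with relay outputs $\mathbf s$ and a measurable input $|d|\le L^*$. Each state $\xi_i$ has a positive integer weight $w_i$, and three rules apply.

- Each relay argument is a linear combination of states of equal weight.
- The derivative of a state of weight $1$ is a linear combination of relay outputs and $d$.
- The derivative of a state of weight $j+1$ is a linear combination of states of weight $j$ and of *products of weight $j$*. Such a product is a term $|z|\beta$, where $z$ is a state of weight $j$ and $\beta$ is a linear combination of relay outputs, normalized so that $|\beta|\le1$.

A network without products is a linear system with relays. Put $\|\xi\|=\max_i|\xi_i|^{1/w_i}$. A network is *stable* if there is $T>0$ such that every solution vanishes for $t\ge T\|\xi(0)\|$. We use three elementary facts.

**(F1)** For $R>0$, the substitution $\xi_i(t)\mapsto R^{-w_i}\xi_i(Rt)$ maps solutions to solutions and divides the norm by $R$.

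**(F2)** For arbitrary relay outputs in $[-1,1]$, both $\xi$ and $\dot\xi$ are bounded on $[0,T]$ in terms of $T$ and $\|\xi(0)\|$. This follows by integrating in order of increasing weight.

**(F3)** Suppose that $\|\xi(0)\|\le1$ always implies $\|\xi(T)\|\le1/2$. Then every solution vanishes for $t\ge2T\|\xi(0)\|$. Indeed, for any positive $R\ge\|\xi(0)\|$, applying (F1) at the scales $R,R/2,\dots$ gives $\xi(2TR)=0$. The same holds for any norm that scales as in (F1).

**Lemma 1.** *For a fixed network, let*

$$
\xi^m(t)=\xi^m(0)+\int_0^tf(\xi^m,\mathbf s^m,d^m)+\Delta^m(t)\qquad(0\le t\le T),
$$

*where $\xi^m(0)$ is bounded, $|s_l^m|\le1$, $|d^m|\le L^*$, and the continuous functions $\Delta^m$ tend to zero uniformly. Suppose that $\int_0^T(|x_l^m|-s_l^mx_l^m)\to0$ for each relay, where $x_l^m$ is its argument evaluated at $\xi^m$. Then a subsequence of $\xi^m$ converges uniformly to a solution.*

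*Proof.* As in (F2), the functions $\xi^m-\Delta^m$ are uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which $\xi^m$ converges uniformly and $(\mathbf s^m,d^m)$ converges weak-$*$ in $L^\infty$. Since $f$ is affine in $(\mathbf s,d)$ with coefficients continuous in $\xi$, the limit satisfies the differential equation. Each limit $|x_l|-s_lx_l$ is nonnegative and has integral zero. So $s_l\in\operatorname{Sgn}(x_l)$ almost everywhere. ∎

Let $\mathcal N$ be a network with state $\xi$. Let $\mathcal N_m$ be networks with state $(\xi,\chi)$, equipped with the norms $\|(\xi,\chi)\|_m=\max\{\|\xi\|,K_m\|\chi\|\}$, where $K_m>0$. We say that $\mathcal N_m$ *reduces to* $\mathcal N$ if two properties hold for every $T$ and every sequence of solutions with bounded initial norms, with $m\to\infty$ possibly along a subsequence:

- a subsequence of $\xi^m$ converges uniformly on $[0,T]$ to a solution of $\mathcal N$;
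- $K_m\|\chi^m\|\to0$ uniformly on $[t_0,T]$ for each $t_0>0$.

**Lemma 2.** *If $\mathcal N$ is stable with constant $T$ and $\mathcal N_m$ reduces to $\mathcal N$, then for all large $m$ every solution of $\mathcal N_m$ vanishes for $t\ge2T\|(\xi,\chi)(0)\|_m$.*

*Proof.* Otherwise (F3) gives, for infinitely many $m$, a solution with norm at most $1$ at time $0$ and above $1/2$ at time $T$. But every limit solution vanishes at time $T$, and $K_m\|\chi^m(T)\|\to0$. This is a contradiction. ∎

#### 2) A nearly passive block

The *block of weight $j$* has an input $u$ and states $p_1,\dots,p_j$ of weights $1,\dots,j$:

$$
\dot p_1=u,\qquad \dot p_{i+1}=|p_i|u+\gamma\, i\,p_i\qquad(1\le i<j). \tag{6}
$$

If $u$ is a linear combination of relay outputs, the block contains one product of each weight $1,\dots,j-1$.

We use Rosier's theorem [17, Theorem 2]. Suppose that a continuous vector field is homogeneous for a weighted dilation and that the origin is asymptotically stable. Then there is a positive definite $C^1$ function, homogeneous of any prescribed degree above the largest weight, whose derivative along the field is negative away from the origin. Uniqueness of solutions is not required.

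**Lemma 3.** *For every $j\ge1$ and $\kappa>0$ there are $\gamma,c>0$ and a positive definite $C^1$ function $W(p)$, homogeneous of degree $j+1$, such that for every locally bounded measurable input*

$$
\dot W\le up_j+\kappa|p_j|-c\|p\|^j. \tag{7}
$$

*Proof.* For $j=1$ take $W=p_1^2/2$. Let $j\ge2$. Introduce coordinates $\theta$ and $\phi=(\phi_2,\dots,\phi_j)$ through $p=P(\theta,\phi)$, where

$$
P_1=\theta,\qquad P_{i+1}(\theta,\phi)=\phi_{i+1}+\int_0^\theta|P_i(\theta',\phi)|\,d\theta' .
$$

By induction, each $P_i(\cdot,\phi)$ is strictly increasing from $-\infty$ to $\infty$ and so has exactly one zero. Differentiation under the integral and dominated convergence then show that $P$ is $C^1$. It is triangular with unit diagonal, hence a $C^1$ diffeomorphism. It commutes with the dilations when $\theta$ has weight $1$ and $\phi_i$ has weight $i$. In these coordinates (6) reads

$$
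\dot\theta=u,\qquad \dot\phi=\gamma Z(\theta,\phi).
$$

Here $Z$ is continuous and independent of $\gamma$, and $Z_i$ is homogeneous of degree $i-1$.

Let $\theta^*(\phi)$ be the zero of $P_j(\cdot,\phi)$. It is continuous and homogeneous of degree one. We claim that the origin is asymptotically stable for

$$
\dot\phi=Z(\theta^*(\phi),\phi). \tag{8}
$$

Along a solution of (8), put $\theta=\theta^*(\phi)$ and $p=P(\theta,\phi)$, so that $p_j\equiv0$. Suppose that $p_{i+1},\dots,p_j$ vanish from a time $t_0$ on, and let $R=\|p(t_0)\|$. Wherever $p_i\ne0$ we have $\partial_\theta P_{i+1}=|p_i|>0$, so $\theta$ is $C^1$ by the implicit function theorem. There $p$ obeys (6) with $\gamma=1$ and $u=\dot\theta$, and $\dot p_{i+1}=0$ forces $u=-i\operatorname{sgn}p_i$.

If $p_i>0$, this gives

$$
\dot p_1=-i,\qquad \dot p_l=-i|p_{l-1}|+(l-1)p_{l-1}\le-|p_{l-1}|\quad(2\le l\le i).
$$

As long as $p_i>0$, induction on $l$ shows that $p_l\le-R^l$ from time $t_0+2lR$ on. Hence $p_i$ reaches zero by time $t_0+2iR$, and $\|p\|\le CR$ until then. The case $p_i<0$ is symmetric. Since $|p_i|$ is nonincreasing wherever it is nonzero, $p_i$ stays at zero. Applying this for $i=j-1,\dots,1$ proves the claim.

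Rosier's theorem gives a Lyapunov function $V(\phi)$ of degree $j+1$ for (8). Put

$$
W=\int_0^\theta P_j(\theta',\phi)\,d\theta'+\Lambda V(\phi),\qquad F=\partial_\phi W\cdot Z .
$$

Then $\dot W=up_j+\gamma F$, and $F$ is continuous and homogeneous of degree $j$.

The integral is positive when $\phi=0$ and $\theta\neq0$. By compactness of the unit sphere, $W$ is positive definite for large $\Lambda$. On the compact set $\{\|p\|=1,\ p_j=0\}$ we have $\theta=\theta^*(\phi)$ and $\phi\ne0$, so $F<0$ there for large $\Lambda$. Fix such a $\Lambda$. Compactness and homogeneity give $F\le C|p_j|-c\|p\|^j$ everywhere. Take $\gamma=\kappa/C$. ∎

#### 3) Raising the order

Suppose that a network $\mathcal N$ has a relay $s\in\operatorname{Sgn}(z)$, where $z$ is a state of weight $j$. Let $0<\delta<1/2$ and $M\ge1$. Add a state $x$ of weight $j+1$ and a block of weight $j$ with $\kappa=\delta$, connected by

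$$
\dot x=z-Mp_j,\qquad u=s-(1-\delta)r,\qquad r\in\operatorname{Sgn}(p_j). \tag{9}
$$

Then *reconnect the relay $s$ to $x$*, so that $s\in\operatorname{Sgn}(x)$. The block will hold the average of $s$ near $\operatorname{sgn}z$. A related idea, driving the equivalent control towards its bound, is used for gain adaptation in [18].

**Lemma 4.** *For $\delta=1/m$, $m\ge3$, and suitable $M=M_m$, these networks reduce to $\mathcal N$, with $\chi=(x/M,p)$ and $K_m=M^{1/(j+1)}$. Moreover, if $p(0)=0$, then $|x(t)|\le|x(0)|+\int_0^t|z|$.*

*Proof.* Put $y=x/M$ and $E=|y|+W(p)$. By (7) and (9),

$$
\dot E\le sz/M-(1-2\delta)|p_j|-c\|p\|^j. \tag{10}
$$

Since $|x|\le ME$, the last assertion follows. We also have

$$
\tfrac{d}{dt}(yp_1)\ge-\|\chi\|\,|z|/M-\|p\|^{j+1}+\delta|y| .
$$

Let $U=E^{(j+2)/(j+1)}-\epsilon yp_1$, with $\epsilon>0$ small and independent of $M$. Then $U$ is comparable to $\|\chi\|^{j+2}$. Using $E^{1/(j+1)}\ge c\|p\|$, we obtain

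$$
\dot U\le\|\chi\|\big(C|z|/M-c\|\chi\|^j\big). \tag{11}
$$

Fix $\delta$ and $R$, and consider solutions on $[0,R]$ with $\|\xi(0)\|\le R$ and $M^{1/(j+1)}\|\chi(0)\|\le R$. The constants below depend on $\delta$ and $R$, but not on $M$. The differential equations for $\xi$ are unchanged, so $z$ and $\dot z$ are bounded by (F2).

By (11), $U^{1/(j+2)}$ decreases at a rate bounded away from zero while $\|\chi\|\ge CM^{-1/j}$. Hence, with $t_M=CM^{-1/(j+1)}$,

$$
\|\chi\|\le CM^{-1/j},\qquad |x|\le ME\le CM^{-1/j}\qquad\text{on }[t_M,R]. \tag{12}
$$

Integrate (10) and the first equation of (9) over an interval $I\subset[t_M,R]$. This gives

$$
\int_Isz\ \ge\ (1-2\delta)M\int_I|p_j|-CM^{-1/j}\ \ge\ (1-2\delta)\Big|\int_Iz\Big|-CM^{-1/j}.
$$

Because $z$ is Lipschitz, $|\int_Iz|\ge\int_I|z|-C|I|^2$. Sum over consecutive intervals of length at most $M^{-1/(2j)}$, using $O(M^{1/(2j)})$ of them, and bound the contribution of $[0,t_M]$ by $Ct_M$. For every $T\le R$ we get

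$$
\int_0^T(|z|-sz)\le2\delta\int_0^T|z|+CM^{-1/(2j)}. \tag{13}
$$

Now take $\delta=1/m$ and $R=m$. Choose $M_m$ so large that $t_M$, the last term of (13), and the bound $CM^{1/(j+1)-1/j}$ on $K_m\|\chi\|$ from (12) are all at most $1/m$.

For fixed $T$ and bounded initial norms, $\int_0^T|z|$ is bounded independently of $m$ by (F2). So the left side of (13) tends to zero. Lemma 1 with $\Delta^m=0$ gives the first property of a reduction, and (12) gives the second. ∎

#### 4) Removing a product

Suppose that $\mathcal N$ contains a product $|z|\beta$ of weight $j$. For an integer $m\ge4$, add a block of weight $j$ with $\kappa=1$, and *replace this occurrence of the product by $v=mp_j$*. Drive the block by

$$
u=\beta-Q,\qquad Q=\frac1{2m}\sum_{l=1}^{m^2}(r_l^++r_l^-),\qquad r_l^\pm\in\operatorname{Sgn}\Big(v\pm\frac lm z\Big). \tag{14}
$$

The result is again a network, and all its new products have weight below $j$. The relay bank $Q$ is a staircase approximation of $v/|z|$. Inverting such an operation by high-gain feedback is a classical device of analog computing [19]. Here Lemma 3 supplies an amplifier that keeps the loop stable at every weight.

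**Lemma 5.** *These networks reduce to $\mathcal N$, with $\chi=p$ and $K_m=m^{1/(j+1)}$.*

*Proof.* For $v\neq0$, the average $(r_l^++r_l^-)/2$ equals $\operatorname{sgn}v$ if $l|z|/m<|v|$. It equals $0$ if $l|z|/m>|v|$, and lies between these values in case of equality. Thus $vQ\ge0$, and:

- $|Q|\ge4$ if $|v|>4|z|$;
- $|v-|z|Q|\le|z|/m$ if $|v|\le m|z|$;
- $Q=m\operatorname{sgn}v$ if $|v|>m|z|$.

In all cases, including $v=0$, it follows that

$$
4|v|\le vQ+16|z|,\qquad \big|v-|z|Q\big|\le\frac{|z|+vQ}{m}. \tag{15}
$$

By (7), $|\beta|\le1$ and (15),

$$
m\dot W\le2|v|-vQ-cm\|p\|^j\le8|z|-\tfrac12vQ-cm\|p\|^j. \tag{16}
$$

Consider solutions on $[0,T]$ with bounded initial norms. The equations of the old states of weight at most $j$ are unchanged. So $z$ and $\dot z$ are bounded independently of $m$, as in (F2). The initial value $mW(p(0))$ is bounded as well.

Since $W$ is comparable to $\|p\|^{j+1}$, inequality (16) yields

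$$
\int_0^TvQ\le C,\qquad \|p\|\le Cm^{-1/(j+1)}\ \text{ on }[0,T].
$$

It also shows that $W^{1/(j+1)}$ decreases at a rate bounded away from zero while $\|p\|\ge Cm^{-1/j}$. So $\|p\|\le Cm^{-1/j}$ on $[Cm^{-1/(j+1)},T]$, which gives the second property of a reduction.

Finally, $\dot p_1=\beta-Q$ gives

$$
\int_0^t(v-|z|\beta)=\int_0^t(v-|z|Q)-\int_0^t|z|\,\dot p_1 .
$$

The first term on the right is $O(1/m)$ by (15). The second is $O(m^{-1/(j+1)})$ after integration by parts. Both bounds are uniform in $t$. Hence $\xi^m$ satisfies the equations of $\mathcal N$ up to a term $\Delta^m\to0$, and Lemma 1 gives the first property. ∎

#### 5) Proof of Theorem 3

*Construction and part (i).* Start from the network

$$
\dot e_n=d-Ls,\qquad s\in\operatorname{Sgn}(e_n).
$$

It is stable, since $|e_n|$ decreases at a rate of at least $L-L^*$ until it vanishes.

For $j=1,\dots,n$, apply Lemma 4 with $z=e_{n+1-j}$ and $x=e_{n-j}$. Then apply Lemma 5 repeatedly until no product remains. This terminates, because each application replaces a product by finitely many products of lower weight. At each step choose $m$ so large that Lemma 2 applies. The final network is stable.

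A block of weight $j$, together with all the blocks added to remove its products, has $S_j=j+\sum_{i<j}S_i$ states. Hence $S_j=2^j-1$, and the total number of states is

$$
n+1+\sum_{j=1}^nS_j=2^{n+1}-1 .
$$

The number of steps is likewise independent of the chosen gains.

Let $\zeta$ collect all block states. Every relay except $s$ has an argument that is linear in $\zeta$, and the equations of $\zeta$ involve only $\zeta$ and relay outputs. The remaining equations are

$$
\dot e_i=e_{i+1}-h_i\zeta\quad(i<n),\qquad \dot e_n=d-Ls,\qquad s\in\operatorname{Sgn}(e_0).
$$

With $d=a^{(n+1)}$, these are the error equations of a system (5). This proves (i).

*Part (ii).* Say that a network in the construction has property $(P_\epsilon)$ if every solution with zero initial block states and $|e_i(0)|\le R_0$ meets two conditions:

- $|e_i(t)|\le|e_i(0)|+\epsilon$ for all $t$ and all errors present in the network;
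- the whole state vanishes for $t\ge|e_n(0)|/(L-L^*)+\epsilon$.

The first network has $(P_{\eta/2})$. Since the number of steps is fixed, it suffices to prove the following. If a stable $\mathcal N$ has $(P_\epsilon)$ with $\epsilon>0$, and $\epsilon'>\epsilon$, then the networks $\mathcal N_m$ of Lemma 4 or Lemma 5 have $(P_{\epsilon'})$ for all large $m$.

Otherwise, take a sequence of solutions violating $(P_{\epsilon'})$. Their initial norms are bounded, because in Lemma 4

$$
K_m|x/M|^{1/(j+1)}=|x|^{1/(j+1)} .
$$

Put $T_1=R_0/(L-L^*)+\epsilon'$. Along a subsequence, $\xi^m$ converges uniformly on $[0,T_1]$ to a solution of $\mathcal N$ to which $(P_\epsilon)$ applies. This limit vanishes at $t^*=|e_n(0)|/(L-L^*)+\epsilon<T_1$. So $\|(\xi^m,\chi^m)(t^*)\|_m\to0$, and by Lemma 2 the solutions vanish from time $t^*+o(1)$ on. For large $m$ this gives the settling time in $(P_{\epsilon'})$. Uniform convergence then gives the bounds on the old errors.

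For the new error $x$ of Lemma 4, the last assertion of that lemma gives $|x(t)|\le|x(0)|+\epsilon'$ on a fixed short interval $[0,t_0]$. On $[t_0,T_1]$ we have $|x|\le(K_m\|\chi\|)^{j+1}\to0$ uniformly. So $(P_{\epsilon'})$ is not violated for large $m$, a contradiction.

*Part (iii).* Let $\xi$ be the state of the final network and $T$ its stability constant. Consider a perturbed trajectory with $\|\xi(t_0)\|\le1$, and suppose that $\rho\le\vartheta\le1$. By (F2), $e_0$ and $\dot e_0$ are bounded on $J=[t_0,t_0+T]$.

At times in $J$ outside $\mathcal O\cup[t_0,t_0+\tau]$,

$$
|e_0|-se_0\le2\,|e_0(t)-e_0(t')-\nu|\le2(N+C\tau).
$$

The remaining times have measure at most $\vartheta T+2\tau$. Hence $\int_J(|e_0|-se_0)\le C\vartheta$. By Lemma 1 and stability, we can fix $\vartheta>0$ so small that every such trajectory has $\|\xi(t_0+T)\|\le1/2$.

The scaling (F1) replaces $(N,\tau)$ by $(N/R^{n+1},\tau/R)$ and leaves $\vartheta$ unchanged. So, for every positive $R\ge\rho/\vartheta$,

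$$
\|\xi(t_0)\|\le R\quad\Longrightarrow\quad\|\xi(t_0+TR)\|\le R/2,
$$

and $\|\xi\|\le CR$ in between. If $\rho>0$, halve $R$ repeatedly until it reaches $\rho/\vartheta$, and then keep it fixed. This gives $\|\xi\|\le C\rho/\vartheta$ after a finite time. If $\rho=0$, argue as in (F3). Since $e_i$ has weight $n+1-i$, part (iii) follows. ∎

The settling time in (ii) is within $\eta$ of the best possible. For a signal with $a^{(n+1)}\equiv L^*\operatorname{sgn}e_n(0)$, no $L$-Lipschitz estimate of $a^{(n)}$ with initial error $e_n(0)$ can converge before time $|e_n(0)|/(L-L^*)$.

The exponents in (iii) are optimal by a standard argument, cf. [20]. The admissible signals $\pm L^*\omega^{-n-1}\sin\omega t$ are both consistent with a zero measurement if $\omega=(L^*/N)^{1/(n+1)}$. They have the same samples at period $\tau$ if $\omega=\pi/\tau$. Their $i$th derivatives have amplitude $L^*\omega^{i-n-1}$.

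If switched gains are acceptable, the applications of Lemma 5 can be skipped. The same proof then gives a piecewise linear differentiator with properties (i)–(iii), using $(n+1)(n+2)/2$ integrators and $n+1$ relays.

## III. Comparisons

The comparisons below are analytical. No simulations are reported.

### A. SD and integral-of-sign observers

The system (5) uses the same components as the SD, and each of its estimates is the output of an integrator. The SD can retain an error of $L^*/k$, and the schemes of [10], [11] converge asymptotically under an additional derivative bound. Theorem 3 gives finite-time exactness without that bound. It also needs no bounds on intermediate derivatives, unlike the series connection in [9].

### B. HGO

A linear differentiator cannot be both robust and exact on the admissible class [2], [6]. Speeding up the HGO also increases its peaks [1]. Theorem 3 shows that adding relays removes the first limitation. On any prescribed bounded set of initial errors, with $\zeta(0)=0$, it removes the second to any prescribed tolerance.

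### C. HOSM and optimal differentiators

Theorem 3 attains the exactness and accuracy exponents of the HOSM differentiator [3] without fractional powers, and without any multiplication or division of signals. Its outliers need no bound on their size or on their integrals, whereas the filtering differentiators [5] assume small integrals of the noise.

The differentiators of [6]–[8] attain the best constants in the noise bound, and those of [6], [8] are exact from the start. We claim neither property. Our constants $C$ and $\vartheta$ are not estimated. For $n\ge2$ the gains and the number of relays come from compactness arguments and may be very large. In (iii), only the comparator is sampled, while the internal dynamics remain continuous.

## IV. Conclusion

Under a bound on the second derivative alone, the switching differentiator need not converge. Neither does any other linear system with one relay on the estimation error that is silent under zero input. Two relays give exactness in finite time with explicit gains. Finitely many relays give it at every order under a bound on the highest derivative only, with optimal-order accuracy and, on prescribed bounded sets of initial errors, arbitrarily small peaking. Explicit gains and the least numbers of integrators and relays for $n\ge2$ remain open.

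## References

[1] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

[2] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[3] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[4] J. A. Moreno, "Arbitrary order fixed-time differentiators," arXiv:2011.02012.

[5] A. Levant and M. Livne, "Robust exact filtering differentiators," *Eur. J. Control*, vol. 55, 2020.

[6] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023; arXiv:2111.12638.

[7] R. Aldana-López, R. Seeber, H. Haimovich and D. Gómez-Gutiérrez, "Optimal robust exact first-order differentiators with Lipschitz-continuous output," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2025.3555481; arXiv:2404.05863.

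[8] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[9] J.-H. Park, "Switching differentiator," arXiv:1804.10734, 2018.

[10] B. Xian, M. S. de Queiroz, D. M. Dawson and M. L. McIntyre, "A discontinuous output feedback controller and velocity observer for nonlinear mechanical systems," *Automatica*, vol. 40, 2004.

[11] O. S. Patil, A. Isaly, B. Xian and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[12] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[13] M. Kryachkov, A. Polyakov and V. Strygin, "Finite-time stabilization of an integrator chain using only signs of the state variables," in *Proc. Int. Workshop on Variable Structure Systems*, 2010.

[14] G. Bartolini, A. Pisano and E. Usai, "First and second derivative estimation by sliding mode technique," *J. Signal Processing*, vol. 4, 2000.

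[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.

[17] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Systems Control Lett.*, vol. 19, 1992.

[18] V. I. Utkin and A. S. Poznyak, "Adaptive sliding mode control with application to super-twist algorithm: Equivalent control method," *Automatica*, vol. 49, 2013.

[19] G. A. Korn and T. M. Korn, *Electronic Analog and Hybrid Computers*. McGraw-Hill, 1964.

[20] A. Levant, M. Livne and X. Yu, "Sliding-mode-based differentiation and its application," *IFAC-PapersOnLine*, vol. 50, 2017.
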